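# How Much Server-Side Data Does Private Federated Learning of Gaussian Mixtures Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

In private federated learning, a server sees client data only through noisy sums, and often holds a small dataset of its own. We determine how large this dataset must be to learn a mixture of $k$ Gaussians in $\mathbb R^d$ with unknown covariances and no separation assumption. On its own, the server needs $\tilde\Theta(kd^2/\alpha^2)$ points to reach total variation error $\alpha$. For polynomially bounded mixtures with $\operatorname{polylog}(d/\alpha)\le k\le d^{1/14}$, we show that with polynomially many private clients the threshold is $\tilde\Theta(kd/\alpha^2)$. Above it, one round suffices, even under pure local privacy. Below it, superpolynomially many clients are needed, whatever the number of rounds. Unbounded mixtures cost at most an extra factor $k$ in server data. As a consequence, one round clusters arbitrary Gaussian components exactly, at a separation within a constant factor of optimal, from server data nearly linear in $d$. Our results bound data and communication, not running time.

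## 1 Introduction

Gaussian mixtures are the standard model for analyzing clustering algorithms. Increasingly, the data to be clustered are sensitive and remain on their owners' devices. Federated learning (FL) with differential privacy (DP) handles this by letting a server learn only noisy sums of client statistics. The server may also hold some unprotected data, for instance from consenting users.

Scott, Lampert and Saulpic (2025) showed how to combine these two resources. Their algorithm obtains second moments from the clients and uses the server's points to initialize Lloyd's algorithm. It recovers the clusters when the means are about $\sigma\sqrt{k/w}\log n$ apart. Here $\sigma$ is the largest standard deviation, $w$ the smallest weight and $n$ the number of points. They ask whether the server data could be replaced by a private mechanism.

This separation condition excludes many mixtures with perfectly distinguishable clusters, such as thin parallel components or components with a common mean. For general mixtures, two extremes are understood. A trusted curator can learn them privately from polynomially many points with no public data (Afzali et al., 2024). A server with $\tilde\Theta(kd^2/\alpha^2)$ points needs no clients, and cannot manage alone with fewer (Ashtiani et al., 2020). We determine what a federated server needs between these extremes.

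Our contributions are the following.

- We give a one-round, purely private protocol that learns any polynomially bounded mixture from $\tilde O((kd+k^{15})/\alpha^2)$ server points and polynomially many clients. For unbounded mixtures, $kd$ becomes $k^2d$.
- We prove that the term $kd/\alpha^2$ is necessary up to logarithmic factors, even when the same clients are queried in arbitrarily many rounds. Thus, for general mixtures, noisy sums cannot replace server data.
- We obtain exact clustering at optimal separation from $\tilde O(d)\cdot\operatorname{poly}(1/w)$ server points, whose mixing weights may differ from those of the clients. The exponent of $d$ is optimal.
- We prove the structural fact behind the upper bounds: once the means and weights of a mixture are known, its fourth moment determines all covariances up to a number of parameters that does not depend on $d$.

We do not restrict the server's computation. Under lattice assumptions, polynomial time is impossible for general mixtures even without privacy (Bruna et al., 2021; Gupte et al., 2022).

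## 2 Background

**Gaussian mixtures.** A *$k$-mixture* is a distribution $M=\sum_{j=1}^kw_jG_j$ on $\mathbb R^d$, where $G_j=\mathcal N(\mu_j,\Sigma_j)$ and $\Sigma_j\succ0$. We use the same symbol for a distribution and its density.

The mixture is *$\kappa$-bounded* if $\|\mu_j\|^2\le\kappa$ and $\kappa^{-1}I\preceq\Sigma_j\preceq\kappa I$ for all $j$. It is *$\beta$-separated* if $\int\sqrt{G_iG_j}\le\beta$ for all $i\ne j$. A classifier $f:\mathbb R^d\to[k]$ has *error at most $p$* if some permutation $\pi$ satisfies $G_j(f\ne\pi(j))\le p$ for every $j$.

We write $c,C$ for positive constants. The notation $\tilde O$ hides polylogarithmic factors in $k,d,\kappa,1/\alpha$ and $1/w$.

**Federated learning.** There are $n$ clients, holding independent points $x_1,\dots,x_n\sim M$. The server holds a set $Q$ of $m$ further independent points from a distribution $\mathcal Q$.

An *aggregation protocol* makes any finite number of queries. For query $a$, the server uses $Q$, its random coins and all previous answers to choose functions $\phi_{a,i}:\mathbb R^d\to\mathbb R$ and a noise type. It receives
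$$Y_a=\sum_{i=1}^n\phi_{a,i}(x_i)+Z_a,$$
where $Z_a$ is fresh $\mathcal N(0,1)$ or $\operatorname{Lap}(1)$ noise. The protocol has *budget $B$* if, for every transcript, client $i$ and point $x$,
$$\sum_{a\text{ Gaussian}}\phi_{a,i}(x)^2+\sum_{a\text{ Laplace}}|\phi_{a,i}(x)|\le B.$$
Vector queries are asked one coordinate at a time, and other noise levels are obtained by rescaling. For $\varepsilon\le1$, the data-point-level algorithm of Scott et al. has budget at most $1$.

**Differential privacy.** A protocol is *$\varepsilon$-DP* if replacing one client point changes the probability of any set of transcripts by at most a factor $e^\varepsilon$. The set $Q$ is not protected.

In a *local protocol with budget $B$*, clients randomize their own messages, with arbitrary interaction. Given $Q$ and the server's coins, the transcript has density $\prod_ip_i(y\mid x_i)$, and we require $p_i(y\mid x)\le e^Bp_i(y\mid x')$ for all $i,y,x,x'$.

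## 3 Method

**Sketch.** The protocol has three steps. In **Step 1**, the server chooses a few coordinate systems, so that each component is reasonably conditioned in one of them. In **Step 2**, it collects a damped fourth moment of the client data in each coordinate system. In **Step 3**, it uses its own points to choose among the mixtures consistent with those moments.

A *window* is an invertible affine map $W$ of $\mathbb R^d$. Given a parameter $\kappa_0$, it *captures* a Gaussian if the image $\mathcal N(\mu,\Sigma)$ of that Gaussian under $W$ satisfies
$$\|\mu\|\le1,\qquad \kappa_0^{-1}I\preceq\Sigma\preceq I/d.$$
Writing $y=W(x)$, define
$$\phi_W(x)=\tfrac17e^{-\|y\|^2/2}\,y^{\otimes4},\qquad T_W(M)=\mathbb E_{x\sim M}\,\phi_W(x).$$
The norm of a tensor is the Euclidean norm of its entries. We have $\|\phi_W(x)\|\le16/(7e^2)\le1/3$.

> **Algorithm 1: FedMoments**
>
> **Input:** $k$, parameters $w,\alpha,\varepsilon\in(0,1]$, and optionally a bound $\kappa$. The server splits $Q$ into halves $Q_1,Q_2$.
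>
> **Step 1.** If $\kappa$ is given, let $\mathcal W=\{x\mapsto x/\sqrt{\kappa d}\}$ and $\kappa_0=\kappa^2d$. Otherwise, compute at most $4/w$ windows $\mathcal W$ from $Q_1$ by Lemma 13, with $\kappa_0=Cd^3/w^4$.
>
> **Step 2.** For each $W\in\mathcal W$, the server receives $\hat T_W=\frac1n\big(\sum_i\phi_W(x_i)+Z_W\big)$. The entries of $Z_W$ are independent $\operatorname{Lap}(2|\mathcal W|d^2/\varepsilon)$.
>
> **Step 3.** Set $\tau=\big(cw\alpha/(\kappa_0k^2\sqrt d)\big)^4$. Call a $k$-mixture $M'$ *consistent* if $\|T_W(M')-\hat T_W\|\le\tau$ for all $W$. Let $\mathcal C$ be the finite set of consistent mixtures given by Lemma 14. Let $\mathcal H$ contain all reweightings of members of $\mathcal C$ by multiples of $1/\lceil k/\alpha\rceil$.
>
> **Output:** the minimum distance estimate $\hat M\in\mathcal H$ computed from $Q_2$ (Fact 8).

**Algorithm details.** The damping factor in Step 2 bounds the sensitivity. Unlike clipping, it also maps each Gaussian to a multiple of a Gaussian, so the moments keep their exact algebraic form. Step 3 needs $O(\log|\mathcal H|/\alpha^2)$ server points. The main work is to show that $\log|\mathcal H|$ is nearly linear in $d$, although the mixture has about $kd^2$ parameters.

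**Theorem 1.** *FedMoments is a one-round $\varepsilon$-DP aggregation protocol with budget $\varepsilon/2$. If each client instead adds its own copy of the noise, it is a local protocol with budget $\varepsilon$.*

*Proof.* A client's features have total $\ell_1$-norm at most $|\mathcal W|d^2$, so Step 2 is the Laplace mechanism. No other step accesses client data. ∎

All accuracy guarantees below hold for both versions.

## 4 Theoretical analysis

Our main result is the following pair of theorems. The proofs are in Appendices B, C and E.

**Theorem 2 (Upper bound).** *Let $M$ be a $k$-mixture, and suppose $\operatorname{TV}(\mathcal Q,M)\le\alpha$. With probability at least $0.9$, FedMoments with $w=\alpha/k$ returns a $k$-mixture within total variation distance $23\alpha$ of $M$, in each of these cases:*

1. *$M$ is $\kappa$-bounded for a given $\kappa$, $m\ge\tilde O((kd+k^{15})/\alpha^2)$, and $n\ge\operatorname{poly}(k,d,\kappa,1/\alpha,1/\varepsilon)$.*
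2. *$M$ is arbitrary, $m\ge\tilde O((k^2d+k^{15})/\alpha^2)$, and $n\ge\operatorname{poly}(k,d,1/\alpha,1/\varepsilon)$.*

**Theorem 3 (Lower bound).** *For every $B\ge1$ there are $c,t_0>0$ with the following property. Let $\alpha\le1/5$, let $t$ be an integer with $t_0\le t\le\min(k-1,d)$, and suppose*
$$m\le\frac{c\,kd}{t^3\alpha^2},\qquad n\le e^{c\sqrt t}.$$
*For every aggregation or local protocol with budget $B$, there is a $10^4k^2$-bounded $k$-mixture $M$ such that, with $\mathcal Q=M$, the output is more than $\alpha$ from $M$ in total variation with probability at least $0.9$.*

*For local protocols, this holds for all $n\le e^{ct}$. If $\mathcal Q$ is only required to be within $5\alpha$ of $M$, it holds for every $m$.*

Taking $t=\lceil\log^3(d/\alpha)\rceil$ identifies the threshold.

**Corollary 4.** *Let $\log^3(d/\alpha)+2\le k\le d^{1/14}$ and $10^4k^2\le\kappa\le d^{O(1)}$. Consider learning $\kappa$-bounded $k$-mixtures to error $\alpha\le1/5$, with budget $1$ and $\operatorname{poly}(d/\alpha)$ clients. The number of server points that is necessary and sufficient is $\tilde\Theta(kd/\alpha^2)$. This is so for both aggregation and local protocols, and for one round as for arbitrarily many.*

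The last sentence of Theorem 3 shows that density estimation tolerates only an $O(\alpha)$ shift in the server distribution. When the components are separated, the server's mixing weights can be quite different from those of the clients.

**Theorem 5 (Clustering).** *Let $M=\sum_jw_jG_j$ be $\beta$-separated, with all $w_j\ge w$ and $\beta\le cw^4$. Suppose that $\mathcal Q$ is within total variation distance $cw/k^2$ of some $\sum_jw'_jG_j$ with all $w'_j\ge w$. Let*
$$m\ge\tilde O\big((k^6d+k^{19})/w^2\big),\qquad n\ge\operatorname{poly}(d,1/w,1/\varepsilon).$$
*Given $k,w,\beta$ and one run of FedMoments, the server finds, with probability at least $0.95$, a classifier of error at most $\sqrt{2k\beta}$. If also $\beta\le c/(kn^2)$, then with probability at least $0.9$ this classifier induces the ground-truth clustering of all $n$ client points.*

The separation is optimal up to a constant factor in $\log(1/\beta)$. Indeed, $\int\min(G_i,G_j)\ge\frac12(\int\sqrt{G_iG_j})^2$. So even with known parameters, exact recovery requires $\int\sqrt{G_iG_j}=O((nw)^{-1/2})$.

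Moreover, $\int\sqrt{G_iG_j}\le\exp(-\|\mu_i-\mu_j\|^2/8\sigma^2)$. Hence means at distance $C\sigma\sqrt{\log n}$ suffice, compared with $\sigma\sqrt{k/w}\log n$ in Scott et al. Their algorithm runs in polynomial time and needs only one server point per component. The next theorem shows that so few points cannot suffice for all $\beta$-separated mixtures.

**Theorem 6 (Lower bound for clustering).** *Fix $\gamma\in(0,1)$ and $B\ge1$. There is $c>0$ such that the following holds for large $d$ and some $k=\Theta(\log d)$. Consider any aggregation or local protocol with budget $B$, $m\le d^{1-\gamma}$ and $n\le d^{c\sqrt{\log\log d}}$. There is an $\exp(-d^{\gamma/10})$-separated $k$-mixture $M$, with weights at least $d^{-\gamma}$, such that with $\mathcal Q=M$ the protocol finds a classifier of error at most $0.1$ with probability at most $0.1$.*

Both upper bounds rest on a statement about sums of squares of quadratic forms. For symmetric matrices $A,A'$, let $A\odot A'$ be the symmetric tensor representing the quartic form $(v^TAv)(v^TA'v)$.

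**Theorem 7 (Structure).** *Let $0<\tau\le1/2$, and let $R_1,\dots,R_k$ be symmetric $d\times d$ matrices with $\sum_j\|R_j\|_F^2\le1$. There is a linear space $\mathcal L$ of matrices, of dimension $O(k^{14}\log^2(1/\tau))$, with the following property. If symmetric matrices $S_1,\dots,S_k$ satisfy $\sum_j\|S_j\|_F^2\le1$ and*
$$\Big\|\sum_jS_j\odot S_j-\sum_jR_j\odot R_j\Big\|\le\tau,$$
*then each $S_j$ is within Frobenius distance $80k^2\sqrt d\,\tau^{1/4}$ of $\mathcal L$.*

No genericity is assumed. The logarithmic dependence of the dimension on $1/\tau$ is essential, because we apply the theorem with $\tau$ polynomially small in $d$.

## 5 Related work

With a trusted curator, Gaussian mixtures are privately learnable from polynomially many samples (Afzali et al., 2024; Ashtiani et al., 2024). Bie et al. (2022) introduced the use of public samples to precondition private Gaussian estimation, which is the purpose of our Step 1. Ben-David et al. (2023) learn arbitrary mixtures under pure DP with $\tilde O(kd/\alpha)$ public samples. They select privately among exponentially many hypotheses, which requires a curator. For small $\alpha$, Theorem 3 shows that their amount of public data is insufficient in the federated setting.

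Moment methods for worst-case mixtures use moments whose order grows with $k$ (Moitra and Valiant, 2010; Bakshi et al., 2022). Constant order suffices for smoothed or generic mixtures (Ge et al., 2015; Taveira Blomenhofer, 2023). Closest to Theorem 7 is the work of Anderson et al. (2024) on centered mixtures. They locate the large eigenvectors of the $S_j$ from $\sum_jS_j\odot S_j$, using positivity and the Hessian of this form, and we use both ideas. The dimension they obtain depends on the number of eigenvalues above a threshold, whereas ours is polylogarithmic in the precision. Lemma 11 is in the spirit of regularity lemmas for quadratic forms (Ananyan and Hochster, 2012; De et al., 2014).

Gaussian damping appears in Brubaker and Vempala (2008). Lemma 13 adapts a standard list-decoding argument (Diakonikolas et al., 2018; Karmalkar et al., 2019).

Our hard instances are built from the "parallel pancakes" of Diakonikolas, Kane and Stewart (2017), who prove statistical query lower bounds for learners with no raw samples. We use the hybrid argument over clients of Cheu and Ullman (2021), whose bounds concern protocols that read each point once. Asi et al. (2026) study adaptive Gaussian aggregation on a reused sample and prove a polynomial lower bound for selection. Lemma 17 gives superpolynomial bounds in that model, and also allows Laplace noise.

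## 6 Conclusion

For polynomially bounded mixtures in high dimension, private federated learning needs $\tilde\Theta(kd/\alpha^2)$ server points. This corresponds to the number of parameters in the means. The covariances, which account for almost all parameters, can be obtained from the clients in one round.

Several questions remain. Our bounds differ by a factor $k$ for unbounded mixtures. The term $k^{15}$ and the polynomial number of clients are not optimized. Our lower bounds do not apply to general cryptographic protocols, which can simulate a curator, or to the strongly separated mixtures of Scott et al.

## References

- Afzali, Ashtiani, Liaw. Mixtures of Gaussians are privately learnable with a polynomial number of samples. ALT 2024.
- Ananyan, Hochster. Ideals generated by quadratic polynomials. Math. Res. Lett., 2012.
- Anderson, Bafna, Buhai, Kothari, Steurer. Dimension reduction via sum-of-squares and improved clustering algorithms for non-spherical mixtures. arXiv:2411.12438, 2024.
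- Ashtiani, Ben-David, Harvey, Liaw, Mehrabian, Plan. Near-optimal sample complexity bounds for robust learning of Gaussian mixtures via compression schemes. JACM, 2020.
- Ashtiani, Majid, Narayanan. Sample-efficient private learning of mixtures of Gaussians. NeurIPS 2024.
- Asi, Feldman, Nelson, Nguyen, Talwar, Zhou. Complexity of differentially private selection via federated APIs. arXiv:2610.38789, 2026.
- Bakshi, Diakonikolas, Jia, Kane, Kothari, Vempala. Robustly learning mixtures of $k$ arbitrary Gaussians. STOC 2022.
- Ben-David, Bie, Canonne, Kamath, Singhal. Private distribution learning with public data: the view from sample compression. NeurIPS 2023.
- Bie, Kamath, Singhal. Private estimation with public data. NeurIPS 2022.
- Brubaker, Vempala. Isotropic PCA and affine-invariant clustering. FOCS 2008.
- Bruna, Regev, Song, Tang. Continuous LWE. STOC 2021.
- Carbery, Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. Math. Res. Lett., 2001.
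- Cheu, Ullman. The limits of pan privacy and shuffle privacy for learning and estimation. STOC 2021.
- De, Diakonikolas, Servedio. Deterministic approximate counting for juntas of degree-2 polynomial threshold functions. CCC 2014.
- Devroye, Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.
- Devroye, Mehrabian, Reddad. The total variation distance between high-dimensional Gaussians with the same mean. arXiv:1810.08693, 2018.
- Diakonikolas, Kane, Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS 2017.
- Diakonikolas, Kane, Stewart. List-decodable robust mean estimation and learning mixtures of spherical Gaussians. STOC 2018.
- Ge, Huang, Kakade. Learning mixtures of Gaussians in high dimensions. STOC 2015.
- Gupte, Vafa, Vaikuntanathan. Continuous LWE is as hard as LWE & applications to learning Gaussian mixtures. FOCS 2022.
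- Karmalkar, Klivans, Kothari. List-decodable linear regression. NeurIPS 2019.
- Li, Long, Srinivasan. Improved bounds on the sample complexity of learning. JCSS, 2001.
- Moitra, Valiant. Settling the polynomial learnability of mixtures of Gaussians. FOCS 2010.
- Scott, Lampert, Saulpic. Differentially private federated $k$-means clustering with server-side data. ICML 2025.
- Szegő. *Orthogonal Polynomials*. AMS, 1975.
- Taveira Blomenhofer. Gaussian mixture identifiability from degree 6 moments. arXiv:2307.03850, 2023.

## A Technical preliminaries

**Fact 8.**

(a) (Devroye et al., 2018.) The total variation distance between $\mathcal N(\mu,\Sigma)$ and $\mathcal N(\tilde\mu,\tilde\Sigma)$ is at most $C\big(\|\Sigma^{-1/2}(\mu-\tilde\mu)\|+\|\Sigma^{-1/2}\tilde\Sigma\Sigma^{-1/2}-I\|_F\big)$.

(b) (Devroye and Lugosi, 2001.) Let $\mathcal H$ be a finite set of densities. Given $C\log(2|\mathcal H|)/\alpha^2$ samples from any $\mathcal Q$, the minimum distance estimate $\hat M\in\mathcal H$ satisfies $\operatorname{TV}(\hat M,\mathcal Q)\le3\min_{H\in\mathcal H}\operatorname{TV}(H,\mathcal Q)+\alpha$ with probability at least $0.99$.

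(c) (Li et al., 2001.) Consider a class of VC dimension $D$ whose sets each have probability at most $p$. Draw $m\ge C(D\log(2/p)+\log(1/\xi))/p$ samples. With probability at least $1-\xi$, no set contains more than $2pm$ of them.

(d) (Carbery and Wright, 2001; hypercontractivity.) A nonzero quadratic polynomial $P$ of a Gaussian vector satisfies $\Pr(|P|\le s\|P\|_2)\le C\sqrt s$, and $\|P\|_r\le r\|P\|_2$ for $r\ge1$.

**Fact 9 (Gauss–Hermite quadrature; see Szegő, 1975).** There is a symmetric distribution on $t$ nodes $z_i$, with weights $\omega_i$, that matches the first $2t-1$ moments of $\mathcal N(0,1)$. Its nodes satisfy $|z_i|\le2\sqrt t$ and are at least $1/\sqrt t$ apart. Its weights satisfy $e^{-3t}\le\omega_i\le e^{-z_i^2/2}$.

For the lower bound on the weights, $1/\omega_i=\sum_{j<t}h_j(z_i)^2$ for the orthonormal Hermite polynomials $h_j$, and Cramér's inequality gives $h_j(z)^2\le1.2e^{z^2/2}$. For the upper bound, the rule underestimates functions whose $2t$-th derivative is nonnegative. So $\omega_ie^{sz_i}\le e^{s^2/2}$, and we take $s=z_i$.

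Write $\mathcal N_d=\mathcal N(0,I_d)$. For a univariate distribution $H$ and a unit vector $v$, let $H_v$ be the product of $H$ along $v$ and a standard Gaussian on $v^\perp$.

**Fact 10 (Diakonikolas et al., 2017, Lemma 3.4).** If $H$ matches the first $r-1$ moments of $\mathcal N(0,1)$, where $r\ge1$, then
$$\Big|\int\frac{(H_v-\mathcal N_d)(H_{v'}-\mathcal N_d)}{\mathcal N_d}\Big|\le|\langle v,v'\rangle|^r\,\chi^2(H,\mathcal N_1).$$

For i.i.d. random vectors $f,f'$ in a Hilbert space and a fixed vector $h$, Cauchy–Schwarz gives $\mathbb E\langle f,h\rangle^2=\langle\mathbb E f\otimes f,h\otimes h\rangle\le(\mathbb E\langle f,f'\rangle^2)^{1/2}\|h\|^2$. Hence, for i.i.d. $v,v'$ with any law, Fact 10 implies
$$\mathbb E_v\Big(\int h\,(H_v-\mathcal N_d)\Big)^2\le\chi^2(H,\mathcal N_1)\,\big(\mathbb E|\langle v,v'\rangle|^{2r}\big)^{1/2}\,\|h\|_{L^2(\mathcal N_d)}^2.\tag{1}$$

## B Part 1: Sums of squares of quadratic forms

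This section proves Theorem 7. We first remove a small subspace, outside which no significant combination of the $R_j$ has a dominant eigenvalue. We then show that, outside this subspace, the quartic form determines the span of the matrices.

For a symmetric 4-tensor $F$ and a symmetric matrix $X$, let $F[X]_{ab}=\sum_{e,f}F_{abef}X_{ef}$. We use the bounds $\|F[X]\|_F\le\|F\|\|X\|_F$ and $\|A\odot A'\|\le\|A\|_F\|A'\|_F$, and the identity
$$3(A\odot A)[X]=\langle A,X\rangle A+2AXA.\tag{2}$$
Throughout this section, $\gamma=10^{-3}k^{-3}$, and distances between matrices are in Frobenius norm.

**Lemma 11.** *There are a subspace $V\subseteq\mathbb R^d$ of dimension $O(k^7\log(1/\tau))$ and a space $\mathcal X$ of symmetric matrices of dimension at most $k$, depending only on the $R_j$ and $\tau$, with the following properties. Let $P$ be the projection onto $V^\perp$. Every $PR_jP$ is within $\tau$ of $\mathcal X$, and every $X\in\mathcal X$ satisfies $\|X\|_{op}\le\gamma\|X\|_F$.*

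*Proof.* Start with $V=\{0\}$. For $b\in\mathbb R^k$, put $X_b=\sum_jb_jPR_jP$. Define the symmetric $k\times k$ matrix $\Gamma$ by
$$b^T\Gamma b=\|X_b\|_F^2+\tau^2\|b\|^2.$$
As long as some $b$ has $\|X_b\|_{op}^2>\frac{\gamma^2}2b^T\Gamma b$, add to $V$ an eigenvector of $X_b$ whose eigenvalue has largest absolute value.

Such a step replaces $\Gamma$ by a matrix $\Gamma'\preceq\Gamma$, and
$$b^T\Gamma'b=b^T\Gamma b-\|X_b\|_{op}^2\le(1-\gamma^2/2)\,b^T\Gamma b.$$
Thus $\Gamma^{-1/2}\Gamma'\Gamma^{-1/2}$ has all eigenvalues at most $1$, and one at most $1-\gamma^2/2$. It follows that $\det\Gamma'\le(1-\gamma^2/2)\det\Gamma$. The determinant always lies in $[\tau^{2k},2^k]$, so there are at most $2\gamma^{-2}k\log(2/\tau^2)$ steps.

At the end, let $\mathcal X$ be spanned by the left singular vectors of the map $b\mapsto X_b$ with singular value at least $\tau$. Then $PR_jP=X_{e_j}$ is within $\tau$ of $\mathcal X$. Each $X\in\mathcal X$ equals $X_b$ for some $b$ with $\tau\|b\|\le\|X\|_F$. The stopping condition then gives $\|X\|_{op}^2\le\gamma^2\|X\|_F^2$. ∎

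Now let $S_1,\dots,S_k$ be as in Theorem 7, and put $A_j=PS_jP$.

**Lemma 12.** *Every $A_j$ is within $\tau_2:=55k^2\sqrt\tau$ of $\mathcal X$.*

*Proof.* Let $\Pi$ be the orthogonal projection onto $\mathcal X$, and let $B_j=\Pi(PR_jP)$. Applying $P$ in each mode does not increase the norm of a tensor. Therefore
$$F=\sum_jA_j\odot A_j-\sum_jB_j\odot B_j$$
has norm at most $\tau+2k\tau\le\tau_1:=3k\tau$.

Consider the self-adjoint operator on symmetric matrices
$$D(X)=\sum_j\langle A_j,X\rangle A_j-\sum_j\langle B_j,X\rangle B_j,$$
and let $\nu$ be its operator norm. It has at most $2k$ nonzero eigenvalues $\nu_e$, with orthonormal eigenmatrices $E_e$. Symmetrization is linear, so $F=\sum_e\nu_eE_e\odot E_e$. By (2), $3F[X]=D(X)+2\sum_e\nu_eE_eXE_e$. Since $\|E_eXE_e\|_F\le\|X\|_{op}$, we obtain
$$\|D(X)\|_F\le4k\nu\|X\|_{op}+3\tau_1\|X\|_F.\tag{3}$$

Let $D_+=(1-\Pi)D(1-\Pi)$. Because $B_j\in\mathcal X$, we have $D_+=\sum_j((1-\Pi)A_j)^{\otimes2}\succeq0$. Hence $\operatorname{dist}(A_j,\mathcal X)^2\le\|D_+\|\le\nu$. It suffices to prove $\nu\le\tau_1/\gamma=3000k^4\tau$.

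Suppose instead that $\tau_1<\gamma\nu$. By (3) and Lemma 11, $\|D\Pi\|\le7k\gamma\nu$. Since $D-D_+=D\Pi+\Pi D(1-\Pi)$, this gives $\|D-D_+\|\le14k\gamma\nu$. So the top eigenvalue $\nu_+$ of $D_+$ is at least $0.98\nu$. Let $E\perp\mathcal X$ be a corresponding unit eigenmatrix.

For every unit vector $v$, positivity of $D_+$ gives
$$\nu_+(v^TEv)^2\le\langle vv^T,D_+(vv^T)\rangle\le\langle F,v^{\otimes4}\rangle+14k\gamma\nu\le15k\gamma\nu.$$
Thus $\|E\|_{op}\le4\sqrt{k\gamma}$. Applying (3) to $E$ yields
$$0.98\nu\le\langle E,D(E)\rangle\le16k\sqrt{k\gamma}\,\nu+3\gamma\nu<0.52\nu,$$
a contradiction. ∎

**Proof of Theorem 7.** It remains to control the block of $S_j$ between $V$ and $V^\perp$. Fix a unit vector $u\in V$, and put
$$y_j=PS_ju,\qquad z_j=PR_ju,\qquad H=\sum_jy_jy_j^T-\sum_jz_jz_j^T.$$
Let $F_0=\sum_jS_j\odot S_j-\sum_jR_j\odot R_j$. By (2),
$$2H=3PF_0[uu^T]P-\sum_j(u^TS_ju)A_j+\sum_j(u^TR_ju)PR_jP.$$
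By Lemmas 11 and 12, $\operatorname{dist}(H,\mathcal X)\le(3\tau+k\tau_2+k\tau)/2\le k\tau_2$.

On the other hand, $H$ has rank at most $2k$, so
$$\|\Pi H\|_F^2=\langle\Pi H,H\rangle\le\|\Pi H\|_{op}\sqrt{2k}\,\|H\|_F\le\gamma\sqrt{2k}\,\|\Pi H\|_F\|H\|_F.$$
Thus $\|\Pi H\|_F\le\|H\|_F/2$, and therefore $\|H\|_F\le2k\tau_2$. Every unit vector $y$ orthogonal to all the $z_l$ satisfies $\sum_j\langle y_j,y\rangle^2=y^THy\le2k\tau_2$. So each $PS_ju$ is within $\sqrt{2k\tau_2}$ of the span of $PR_1u,\dots,PR_ku$.

Let $u_1,\dots,u_s$ be an orthonormal basis of $V$. Define $\mathcal L$ as the span of $\mathcal X$, all matrices supported on $V\times V$, and the matrices $(PR_lu_a)u_a^T+u_a(PR_lu_a)^T$. Its dimension is at most $k+s^2+ks=O(k^{14}\log^2(1/\tau))$. Finally,
$$S_j=(I-P)S_j(I-P)+\sum_a\big[(PS_ju_a)u_a^T+u_a(PS_ju_a)^T\big]+A_j.$$
Since $s\le d$, the distance from $S_j$ to $\mathcal L$ is at most $2\sqrt{2dk\tau_2}+\tau_2\le80k^2\sqrt d\,\tau^{1/4}$. ∎

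## C Part 2: Learning the mixture

### C.1 Finding the windows

Say that $\mathcal Q$ *$w$-covers* a Gaussian $G$ if $\mathcal Q\ge wH$ for some probability distribution $H\le2G$.

**Lemma 13.** *From $m\ge Cw^{-2}(d\log(2/w)+\log k)$ samples of $\mathcal Q$, one can compute at most $4/w$ windows with the following guarantee. For any fixed list of at most $k$ Gaussians that are $w$-covered by $\mathcal Q$, with probability at least $0.99$ each is captured by some window, with $\kappa_0=Cd^3/w^4$.*

*Proof.* Put $\rho=4\sqrt d$ and $\theta=w/256$. A *witness* is a Gaussian $\mathcal N(\mu,\Sigma)$ together with a set of at least $wm/2$ sample indices, such that:

- every indexed point $x$ satisfies $\|\Sigma^{-1/2}(x-\mu)\|\le\rho$;
- for all $u\ne0$ and $b\in\mathbb R$, fewer than $w^2m/32$ indexed points satisfy $|\langle u,x\rangle-b|\le\theta\sqrt{u^T\Sigma u}$.

We first show that each covered Gaussian $G$ has a witness. Each sample may be regarded as drawn from $H$ with probability $w$. Take the indices of those drawn from $H$ that satisfy the first condition. By Markov's inequality, this condition fails with $H$-probability at most $2d/\rho^2=1/8$. A Chernoff bound therefore gives at least $wm/2$ indices. For each slab in the second condition, a sample is drawn from $H$ and lies in the slab with probability at most $2w\theta=w^2/128$. Slabs have VC dimension $O(d)$, so Fact 8(c) gives the second condition. A union bound over the Gaussians gives probability $0.99$.

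The server chooses a maximal family of witnesses whose index sets pairwise share fewer than $w^2m/32$ elements. The family has at most $4/w$ members. Otherwise, $\lceil4/w\rceil\le5/w$ of them would together contain at least $2m-25m/64>m$ indices.

By maximality, a witness for $G=\mathcal N(\mu,\Sigma)$ shares at least $w^2m/32$ indices with some member, say with Gaussian $\mathcal N(\hat\mu,\hat\Sigma)$. For each $u\neq 0$, the shared points lie in a slab of half-width $\rho\sqrt{u^T\hat\Sigma u}$. This must exceed $\theta\sqrt{u^T\Sigma u}$, and the same holds with the roles exchanged. With $L=\rho/\theta$, we get
$$L^{-2}\hat\Sigma\preceq\Sigma\preceq L^2\hat\Sigma.$$
The triangle inequality through a shared point gives $\|\hat\Sigma^{-1/2}(\mu-\hat\mu)\|\le2L\rho$. Hence the window $x\mapsto\hat\Sigma^{-1/2}(x-\hat\mu)/(2L\rho)$ captures $G$, with $\kappa_0=4L^4\rho^2$. ∎

### C.2 Covering the consistent mixtures

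Call a component *visible* if its weight is at least $w$ and some window in $\mathcal W$ captures it. Let $h=\min(k,|\mathcal W|)$, and let $\tau$ be as in Algorithm 1.

**Lemma 14.** *There is a set $\mathcal C$ of consistent mixtures, determined by the windows and the tensors $\hat T_W$, with*
$$\log|\mathcal C|=O\big(hkd\log(1/\tau)+k^{15}\log^3(1/\tau)\big).$$
*For every consistent mixture $\sum_jw_jG_j$, some $\sum_j\tilde w_j\tilde G_j\in\mathcal C$ satisfies $\operatorname{TV}(G_j,\tilde G_j)\le\alpha$ for all visible $G_j$.*

*Proof.* We assign a code to each consistent mixture and keep one mixture per code.

*The form of the moments.* Fix a window $W$, and write $G_j=\mathcal N(\mu_j,\Sigma_j)$ in its coordinates. Then $\frac17e^{-\|y\|^2/2}w_jG_j=p_j\,\mathcal N(\mu'_j,\Sigma'_j)$, where
$$p_j=\tfrac17w_j\mathbb E_{G_j}e^{-\|y\|^2/2},\qquad\Sigma'_j=(\Sigma_j^{-1}+I)^{-1},\qquad\mu'_j=(I+\Sigma_j)^{-1}\mu_j.$$
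Put $a_j=(2p_j)^{1/4}\mu'_j$ and $S_j=\sqrt{3p_j}\,(\Sigma'_j+\mu'_j\mu_j'^T)$. A univariate Gaussian $\mathcal N(b,s^2)$ has fourth moment $3(b^2+s^2)^2-2b^4$. Therefore
$$T_W(M)=\sum_jS_j\odot S_j-\sum_ja_j^{\otimes4}.\tag{4}$$
By Jensen's inequality, $\sum_j\|S_j\|_F^2\le3\,\mathbb E\|\phi_W\|\le1$, and likewise $\|a_j\|\le1$.

*The code.* Round each $a_j$ to a fixed $(\tau/k)$-net of the unit ball, obtaining a tuple $\bar a$. There are at most $(3k/\tau)^{kd}$ tuples. For each pair $(W,\bar a)$ that arises, fix one consistent mixture that produces it, and call its matrices $R_j$. By (4), every consistent mixture with the same pair satisfies
$$\Big\|\sum_jS_j\odot S_j-\sum_jR_j\odot R_j\Big\|\le2\tau+k\cdot4\cdot\frac{2\tau}k=10\tau.$$
Theorem 7, applied with $10\tau$, gives a space $\mathcal L(W,\bar a)$. Fix a $\tau$-net of its unit ball, of size $\exp(O(k^{14}\log^3(1/\tau)))$. Each $S_j$ is within $\eta=O(k^2\sqrt d\,\tau^{1/4})$ of this net.

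The code of a consistent mixture records:

- which components are visible, and one capturing window for each;
- the tuple $\bar a$ for each of the at most $h$ windows so used;
- for each visible $j$, in its window, the number $p_j$ rounded to a multiple of $\tau$ and the net point nearest to $S_j$.

The number of codes satisfies the claimed bound.

*Equal codes give close components.* Consider a visible component $j$ of two mixtures with the same code. Their triples $(p_j,a_j,S_j)$ differ by $O(\eta)$. Since the component is captured, $\mathbb E_{G_j}\|y\|^2\le2$, and Jensen's inequality gives $p_j\ge w/20$. Capture also gives $\|\mu'_j\|\le1$, $\|\Sigma'_j\|_F\le1$ and $\Sigma'_j\preceq I/2$.

The formulas
$$\mu'_j=(2p_j)^{-1/4}a_j,\qquad\Sigma'_j=(3p_j)^{-1/2}S_j-\mu'_j\mu_j'^T$$
show that the two pairs $(\mu'_j,\Sigma'_j)$ differ by $O(\eta/w)$. The same holds for $(\mu_j,\Sigma_j)$, because $\mu_j=(I-\Sigma'_j)^{-1}\mu'_j$ and $\Sigma_j=(I-\Sigma'_j)^{-1}-I$. By Fact 8(a), the two components are within $O(\kappa_0\eta/w)$ in total variation. This is at most $\alpha$ by the choice of $\tau$. ∎

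### C.3 Selecting a mixture

If a bound $\kappa$ is given, assume that $M$ is $\kappa$-bounded, and let $J=\{j:w_j\ge w\}$. Otherwise, let $J$ contain those $j$ for which $w_j\ge w$ and $\mathcal Q$ $w$-covers $G_j$.

**Lemma 15.** *Suppose $n\ge Cd^8/(w^3\varepsilon^2\tau^2)$. Suppose $m\ge\tilde O((kd+k^{15})/\alpha^2)$ if $\kappa$ is given, and $m\ge\tilde O((k^2d+k^{15})/\alpha^2+d/w^2)$ otherwise. With probability at least $0.97$, every reweighting $M'=\sum_jw'_jG_j$ satisfies*
$$\operatorname{TV}(\hat M,M')\le4\operatorname{TV}(\mathcal Q,M')+3\sum_{j\notin J}w'_j+7\alpha.$$

*Proof.* All components in $J$ are visible. This is immediate when $\kappa$ is given, and otherwise holds with probability $0.99$ by Lemma 13. In both versions of Step 2,
$$\mathbb E\sum_W\|\hat T_W-T_W(M)\|^2=O\big(|\mathcal W|^3d^8/(\varepsilon^2n)\big).$$
So $M$ is consistent with probability $0.99$. By Lemma 14 and rounding of the weights, $\mathcal H$ then contains a mixture within $2\alpha+\sum_{j\notin J}w'_j$ of $M'$. Since $Q_2$ is independent of $\mathcal H$, Fact 8(b) and the triangle inequality give the claim. ∎

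**Proof of Theorem 2.** Write $\min(\mathcal Q,M)=\varrho M$, where $0\le\varrho\le1$ and $\int(1-\varrho)M\le\alpha$. The components with $\int\varrho G_j<1/2$ have total weight at most $2\alpha$. So do the components with $w_j<2w$.

Every other component is $w$-covered, as shown by $H=\varrho G_j/\int\varrho G_j$. Hence $\sum_{j\notin J}w_j\le4\alpha$. Lemma 15 with $M'=M$ gives error at most $4\alpha+12\alpha+7\alpha=23\alpha$. ∎

## D Part 3: Recovering the clusters

**Lemma 16.** *Let $M'=\sum_iw'_iG_i$ and $\tilde M=\sum_j\tilde w_j\tilde G_j$ be $\beta$-separated $k$-mixtures with weights at least $w$. Suppose $\beta\le cw^4$ and $\eta:=\operatorname{TV}(M',\tilde M)\le cw/k^2$. Then some permutation $\pi$ satisfies $\int G_i^2/\tilde G_{\pi(i)}\le1.01$ for all $i$.*

*Proof.* Put $\gamma=c_1/k^2$ for a small constant $c_1$, and take $c$ small relative to $c_1$. Call $x$ *$i$-pure for $M'$* if $w'_iG_i(x)\ge(1-\gamma)M'(x)$. If $x$ is not $i$-pure, then $\sum_{l\ne i}w'_lG_l(x)>\gamma w'_iG_i(x)$. Markov's inequality, applied to the square root of the ratio of the two sides, bounds the $G_i$-probability of this event by
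$$\xi:=k\beta/\sqrt{\gamma w}\le w/8.$$
The same bound holds for $\tilde M$.

Draw $x\sim G_i$, and recall that $G_i\le M'/w$. Consider three events:

- $x$ is not $i$-pure for $M'$. This has probability at most $\xi$.
- $x$ is not $j$-pure for $\tilde M$ for any $j$. This has probability at most $(\xi+\eta)/w$.
- $|\tilde M(x)/M'(x)-1|>\gamma$. This has probability at most $2\eta/(\gamma w)$.

These probabilities sum to at most $1/2$. So for some $j=\pi(i)$, the quadratic polynomial $P=\log\big(w'_iG_i/(\tilde w_j\tilde G_j)\big)$ satisfies $|P|\le4\gamma$ with $G_i$-probability at least $1/(2k)$.

By Fact 8(d), $\|P\|_2=O(k^2\gamma)=O(c_1)$ and $\mathbb E_{G_i}e^{|P|}\le\sum_{r\ge0}(e\|P\|_2)^r$. For small $c_1$,
$$\int G_i^2/\tilde G_j=\mathbb E_{G_i}[e^P]\,\mathbb E_{G_i}[e^{-P}]\le1.01.$$
In particular, $\operatorname{TV}(G_i,\tilde G_j)\le0.05$. Distinct components of $M'$ are at distance at least $1-\beta$, so $\pi$ is injective. ∎

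**Proof of Theorem 5.** Let $M'=\sum_jw'_jG_j$ and $\alpha=cw/k^2$. Writing $\min(\mathcal Q,M')=\varrho M'$, we have $\int\varrho G_j\ge1-\alpha/w\ge1/2$. So every component is $(w/2)$-covered. Run FedMoments with parameters $w/2$ and $\alpha$. By Lemma 15, $\operatorname{TV}(\hat M,M')\le11\alpha$ with probability at least $0.97$.

The server picks any $\beta$-separated $k$-mixture $\tilde M$ with weights at least $w$ and $\operatorname{TV}(\tilde M,\hat M)\le11\alpha$. One exists, since $M'$ qualifies. It outputs $f(x)=\arg\max_j\tilde G_j(x)$. Then
$$\tilde G_j(f\ne j)\le\sum_{l\ne j}\int\sqrt{\tilde G_j\tilde G_l}\le k\beta.$$
Lemma 16 and Cauchy–Schwarz give $G_i(f\ne\pi(i))\le\sqrt{2k\beta}$.

The classifier depends on the points it must label. As in Scott et al., privacy controls this dependence. Let $\mathcal E$ be the event that $f$ has error at most $\sqrt{2k\beta}<1/2$. On $\mathcal E$, the permutation is determined by $f$.

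Replace the input of client $i$ by an independent copy. The probability that $\mathcal E$ holds and $x_i$ is mislabeled is then at most $\sqrt{2k\beta}$. By $\varepsilon$-DP, the same probability in the actual run is at most $e^\varepsilon\sqrt{2k\beta}$. For $\beta\le c/(kn^2)$, a union bound over the clients gives at most $0.05$. ∎

## E Part 4: Lower bounds

### E.1 What the clients reveal

**Lemma 17.** *Let $M_v=(1+f_v)M_0$ be distributions indexed by a random $v$. Suppose that $\mathbb E_v\langle f_v,h\rangle^2\le\lambda^2\|h\|^2$ for all $h\in L^2(M_0)$. Fix a protocol, independent of $v$, with budget $B\ge1$ and at most $N$ clients. Let $P_v$ and $P_0$ be the laws of its transcript when the clients sample from $M_v$ and $M_0$.*

*For a local protocol, $\mathbb E_v\operatorname{TV}(P_v,P_0)\le Ne^B\lambda$. For an aggregation protocol and $N\ge N_0(B)$,*
$$\mathbb E_v\operatorname{TV}(P_v,P_0)\le3/N+N^{6\log N/\log\log N}\lambda.$$

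*Proof.* Fix the server's coins. For a local protocol,
$$P_v(y)=P_0(y)\prod_i\big(1+\langle f_v,L_{i,y}\rangle\big),\qquad L_{i,y}=\frac{p_i(y\mid\cdot)}{\mathbb E_{x\sim M_0}p_i(y\mid x)}\le e^B.$$
Thus $\operatorname{TV}(P_v,P_0)=\mathbb E_{P_0}(1-P_v/P_0)_+\le\sum_i\mathbb E_{P_0}|\langle f_v,L_{i,y}\rangle|$. Averaging over $v$ gives the first claim.

For an aggregation protocol, the effect of one client also depends on the points of the others, which carry information about $v$. We confine this dependence to the coefficients of a polynomial whose features depend only on the transcript.

*Hybrids.* Let $X$ consist of the points of all clients except $i$. Those before $i$ are drawn from $M_v$, and those after $i$ from $M_0$. Let $p(y\mid X)$ be the transcript density when client $i$ contributes zero to every sum. Define $g=g_{i,y,X}$ by $p(y\mid X,x_i=x)=p(y\mid X)e^{g(x)}$. Telescoping gives
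$$P_v(y)-P_0(y)=\sum_i\mathbb E_X\big[p(y\mid X)\,\langle f_v,e^g\rangle\big].\tag{5}$$

The transcript $y$ determines all queries. Let $s_a$ be the sum of the other clients' contributions to query $a$. Put $z_a=y_a-s_a$ and $\phi_a=\phi_{a,i}(x)$. Then
$$g(x)=\sum_{a\text{ Gaussian}}\big(z_a\phi_a-\phi_a^2/2\big)+\sum_{a\text{ Laplace}}\int_0^{\phi_a}\operatorname{sgn}(z_a-u)\,du.$$

*Tails.* Fix $x$ and $X$, and draw $y\sim p(\cdot\mid X)$, so that each $z_a$ is fresh noise. Let $|\theta|\ge1$. Conditionally on the past, the moment generating function of term $a$ at $\theta$ is at most $e^{\theta^2\phi_a^2}$ in the Gaussian case, and at most $e^{\theta^2|\phi_a|}$ in the Laplace case. The budget constraint gives
$$\mathbb E_y\,e^{\theta|g(x)|}\le2e^{B\theta^2}\qquad(\theta\ge1).\tag{6}$$

*Features.* Let $g_0$ be the expression for $g$ with every $s_a=0$. It depends only on $i$ and $y$. We can write $g(x)=g_0(x)+\langle\xi,\Psi(x)\rangle$ in a direct sum of Hilbert spaces, one for each query:

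- For a Gaussian query, take $\Psi_a=\phi_a$ and $\xi_a=-s_a$.
- For a Laplace query, work in $L^2(\mathbb R)$. Let $\Psi_a$ be the signed indicator of the interval from $0$ to $\phi_a$, and let $\xi_a(u)=\operatorname{sgn}(z_a-u)-\operatorname{sgn}(y_a-u)$. Their squared norms are $|\phi_a|$ and $4|s_a|$.

Then $\|\Psi(x)\|^2\le B$ and $\|\xi\|^2\le N^2B+4NB\le4N^2B$. Hence $|g-g_0|\le K:=2NB$.

Clip $g_0$ to $[-2K,2K]$, call the result $\tilde g_0$, and set $\tilde g=\tilde g_0+\langle\xi,\Psi\rangle$. At each point, either $\tilde g=g$ or $K\le|\tilde g|\le|g|$. Also $\tilde g=\langle\zeta,\Phi_{i,y}\rangle$, where
$$\Phi_{i,y}=\Big(\frac{\tilde g_0}{4K},\frac{\Psi}{2\sqrt B}\Big),\qquad\zeta=(4K,2\sqrt B\,\xi).$$
Here $\|\Phi_{i,y}(x)\|\le1$ and $\|\zeta\|\le6K$, and $\Phi_{i,y}$ does not depend on $X$ or $v$.

*Polynomial approximation.* Let $q=\lceil5\log N/\log\log N\rceil\le K$, and let $E_q(u)=\sum_{r<q}u^r/r!$. Then
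$$|e^g-E_q(\tilde g)|\le e^{|g|}\Big(\mathbf 1_{|g|\ge K}+\frac{|g|^q}{q!}\Big)\le2e^{|g|}\frac{|g|^q}{q!}\le2q^{-q/2}e^{(1+\sqrt q)|g|}.$$
By (6), for each $x$ and $X$ the expectation of this error over $y$ is at most $4q^{-q/2}e^{4Bq}$. This is at most $N^{-2}$ for large $N$.

For every $i$ and $X$, we have $|\langle f_v,E_q(\tilde g)\rangle|\le D_v(y)$, where
$$D_v(y)=\sum_{i'}\sum_{r<q}(6K)^r\,\Big\|\int f_v\,\Phi_{i',y}^{\otimes r}\,dM_0\Big\|.$$
Applying the hypothesis to each coordinate of $\Phi_{i',y}^{\otimes r}$ shows that $\mathbb E_vD_v(y)\le N(6K)^q\lambda$ for every fixed $y$.

*Conclusion.* Let $\mathcal G_v=\{y:D_v(y)\le N^{-2}\}$. By (5) and $\int|f_v|\,dM_0\le2$,
$$\int_{\mathcal G_v}|P_v-P_0|\le N(N^{-2}+2N^{-2})=3/N.$$
Since $P_0$ does not depend on $v$, Markov's inequality gives $\mathbb E_vP_0(\mathcal G_v^c)\le N^3(6K)^q\lambda$. This is at most $N^{6\log N/\log\log N}\lambda$ for large $N$. Finally,
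$$\operatorname{TV}(P_v,P_0)=\int(P_0-P_v)_+\le P_0(\mathcal G_v^c)+\int_{\mathcal G_v}|P_v-P_0|.\qquad∎$$

### E.2 What the server data reveals

**Lemma 18.** *Let $v$ be uniform on the unit sphere of $\mathbb R^D$, and let $Q$ consist of $m$ samples from $M_v$. Suppose that $m\log(1+\chi^2(M_v,M_0))\le Ds^2/8$ for all $v$. With probability at least $0.99$ over $Q$, two independent draws $v,v'$ from the posterior satisfy*
$$\Pr(|\langle v,v'\rangle|>s)\le10^5e^{-Ds^2/8}.$$

*Proof.* Let $\ell_v(Q)$ be the likelihood ratio against $M_0^m$, and let $\bar\ell=\mathbb E_v\ell_v$. The posterior has density $\pi=\ell_v/\bar\ell$ with respect to the uniform distribution. The law of $Q$ has density $\bar\ell$ with respect to $M_0^m$. Under this law,
$$\Pr(\bar\ell<1/200)\le1/200,\qquad\mathbb E\big[\bar\ell\,\|\pi\|_2^2\big]=\mathbb E_v\mathbb E_{M_0^m}\ell_v^2\le e^{Ds^2/8}.$$
So $\|\pi\|_2^2\le200^2e^{Ds^2/8}$ with probability at least $0.99$.

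For independent uniform $v,v'$, the event $|\langle v,v'\rangle|>s$ has probability at most $2e^{-Ds^2/2}$. By Cauchy–Schwarz, its posterior probability is at most $\|\pi\|_2^2\sqrt2\,e^{-Ds^2/4}$. ∎

### E.3 The hard mixtures

For the nodes of Fact 9 and $\delta\in(0,1)$, define
$$A^{(i)}=\mathcal N\big(\sqrt{1-\delta^2}\,z_i,\delta^2\big),\qquad A=\sum_{i=1}^t\omega_iA^{(i)}.$$
The distribution $A$ matches the first $2t-1$ moments of $\mathcal N_1$. Maximizing the density ratio gives $A^{(i)}/\mathcal N_1\le e^{z_i^2/2}/\delta$. By Fact 9, $A/\mathcal N_1\le\Lambda:=t/\delta$, and hence $\chi^2(A,\mathcal N_1)\le\Lambda$.

**Proof of Theorem 3.** Put $\delta=1/(100t)$, $\theta=5\alpha$ and $r=\lfloor k/(t+1)\rfloor$. Draw $v_1,\dots,v_r$ independently and uniformly from the unit sphere of $e_d^\perp$. Let $M$ be the uniform mixture of $r$ blocks, where block $b$ is
$$(1-\theta)\mathcal N_d+\theta A_{v_b},\quad\text{translated by }10b\,e_d.$$
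This mixture has at most $k$ components and is $10^4k^2$-bounded. Let $U_b=\{x:|x_d-10b|<5\}$. Say that an estimate $\hat M$ *fits block $b$* if $|\hat M-M|(U_b)<0.9\,\theta/r$.

Fix $b$ and condition on all other directions. Write $M_v$ for the mixture with $v_b=v$. Write $M_0$ for the mixture with $A_{v_b}$ replaced by $\mathcal N_d$. Since $M_0\ge\frac1r\mathcal N(10be_d,I)$, we have $\chi^2(M_v,M_0)\le\theta^2\Lambda/r$. Our bound on $m$ allows us to apply Lemma 18 with $s=1/2$. With probability at least $0.99$, the posterior satisfies
$$\Pr(|\langle v,v'\rangle|>1/2)\le\xi:=10^5e^{-(d-1)/32}.$$
Condition on such a $Q$.

*The transcript barely depends on $v$.* By (1) and the lower bound on $M_0$, the posterior satisfies the hypothesis of Lemma 17 with
$$\lambda^2=\Lambda(2^{-4t}+\xi)^{1/2}=e^{-\Omega(t)}.$$
Take $N=\lceil e^{c\sqrt t}\rceil$, or $N=\lceil e^{ct}\rceil$ for local protocols. Lemma 17 gives $\mathbb E_v\operatorname{TV}(P_v,P_0)\le0.01$.

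*One estimate fits few directions.* Let $I\subset\mathbb R$ be the union of the intervals of radius $3\delta$ around the means of the $A^{(i)}$. Its length is at most $0.06$, and $A(I)\ge0.99$.

Suppose $|\langle v,v'\rangle|\le1/2$. Under $A_{v'}$, the variable $\langle x,v\rangle$ has an independent Gaussian summand of variance at least $3/4$. It therefore lies in $I$ with probability at most $0.03$. Under both $A_v$ and $A_{v'}$, the last coordinate is an independent standard Gaussian. Thus
$$|M_v-M_{v'}|(U_b)\ge2\cdot0.96\cdot0.99\,\theta/r>1.8\,\theta/r.$$
No estimate fits block $b$ for both $v$ and $v'$. So a fixed estimate fits it for a set of directions of posterior mass at most $\sqrt\xi\le0.01$.

*Conclusion.* Under $P_0$, the output is independent of $v$ given $Q$. Adding the three error terms, the actual output fits block $b$ with probability at most $0.03$. By Markov's inequality, with probability at least $0.9$ it fits at most half of the blocks. The sets $U_b$ are disjoint, so in that case
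$$\operatorname{TV}(\hat M,M)\ge\frac12\cdot\frac r2\cdot\frac{0.9\,\theta}r>\alpha.$$
By averaging, some fixed choice of directions has this failure probability.

For the last statement, take $\mathcal Q=\frac1r\sum_b\mathcal N(10be_d,I)$. This is within $\theta=5\alpha$ of $M$ and does not depend on the directions. The posterior is then uniform for every $m$, and the same proof applies. ∎

**Proof of Theorem 6.** Put
$$k=t=2\lfloor\gamma\log(d)/6\rfloor,\qquad\delta=d^{-\gamma/10},\qquad s=d^{-\gamma/3}.$$
Let $M_v=A_v$ for a uniform unit vector $v$, and let $M_0=\mathcal N_d$. By Fact 9, the weights are at least $e^{-3t}\ge d^{-\gamma}$. The mixture is $\beta$-separated with $\beta=\exp(-(1-\delta^2)/(8t\delta^2))\le\exp(-d^{\gamma/10})$.

For large $d$, we have $m\log(1+\Lambda)\le ds^2/8$, so Lemma 18 applies. Condition on a $Q$ for which its conclusion holds. By (1), Lemma 17 applies with
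$$\lambda^2=\Lambda\big(s^{4t}+10^5e^{-ds^2/8}\big)^{1/2}=e^{-\Omega(\log^2d)}.$$
For $N=\lceil d^{c\sqrt{\log\log d}}\rceil$ and small $c$, it gives $\mathbb E_v\operatorname{TV}(P_v,P_0)=o(1)$.

The quadrature rule is symmetric, has an even number of nodes, and has second moment $1$. So its two central nodes $z_i,z_{i'}$ lie in $[-1,1]$. For either of them, $\chi^2(A^{(i)},\mathcal N_1)\le2/\delta$. By (1) with $r=1$, every fixed set $F$ satisfies
$$\mathbb E_v\big(A^{(i)}_v(F)-\mathcal N_d(F)\big)^2\le3s/\delta.$$
A classifier of error at most $0.1$ has a class $F$ with $A_v^{(i)}(F)\ge0.9$ and $A_v^{(i')}(F)\le0.1$. One of these probabilities differs from $\mathcal N_d(F)$ by at least $0.4$. By Markov's inequality and a union bound over its $k$ classes, a fixed classifier succeeds with posterior probability $O(ks/\delta)=o(1)$.

Under $P_0$, the classifier is independent of $v$ given $Q$. The actual protocol therefore succeeds with probability at most $0.01+o(1)$. Averaging over $v$ completes the proof. ∎
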